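# Locally compact cones and approximate normals: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed subset of a Banach space. Assume that the approximate subdifferentials of its distance function, at the points of $C$ near $x$, lie in one weak-star locally compact cone. We give short proofs of three theorems of Jourani under this assumption:

- the approximate normal cone at $x$ is generated by the approximate subdifferential of the distance function;
- when the space is Asplund, the Clarke tangent cone at $x$ is given by the "liminf" formula;
- $x$ is interior to $C$ exactly when the Clarke tangent cone at $x$ is the whole space.

All three come from one fact: every point near $x$ can be moved into $C$ along a fixed finite dimensional subspace, by a step proportional to its distance from $C$.

*Mathematics Subject Classification.* Primary 49J52; Secondary 46B20.

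*Key words and phrases.* Locally compact cones, approximate subdifferential, normal cones, tangent cones, Ekeland variational principle.

## 1. Introduction

Two examples show what has to be excluded and what drives the proofs. Throughout, $C$ is a closed subset of a real Banach space $X$, $x\in C$, and $d=d(\cdot,C)$ is the distance function.

**Example 1.** *(A thin set).* Let $C=\{u\in \ell^2: |u_n|\le 1/n \text{ for all } n\}$. The Clarke tangent cone at $0$ is closed and contains the finitely supported vectors, so it equals $\ell^2$. Yet $C$ has empty interior. Rockafellar's finite dimensional criterion for interior points [16] therefore needs an extra hypothesis in infinite dimensions.

**Example 2.** *(Returning to a set).* Let $C$ be the epigraph of a Lipschitz function. Any point $y$ can be brought into $C$ by a vertical move of length at most a constant times $d(y)$. The same holds for a closed subspace of finite codimension, with moves in a fixed complement.

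Call a cone $K^*\subset X^*$ *locally compact* if each of its points has a weak-star neighbourhood whose weak-star closure meets $K^*$ in a weak-star compact set. The hypothesis of Jourani [11, (6.1)] is the following.

> **(LC)** There are a locally compact cone $K^*\subset X^*$ and a neighbourhood $V$ of $x$ such that $\partial_A d(u)\subset K^*$ for all $u\in V\cap C$.

The central results of [11] under this hypothesis are Theorem 6.2, Theorem 7.4 (with its completion at the end of that paper) and Theorem 8.1. We state them together. The subdifferential $\partial_A$ and the cones are defined in Sections 2, 4 and 5.

**Theorem 1.1.** *Let $C$ be a closed subset of a Banach space $X$ satisfying (LC) at $x\in C$. Then:*

*(a)* $N_A(C,x)=\mathbb R_+\partial_A d(x)$.

*(b) If $X$ is Asplund, then, with $u\to x$ in $C$,*
$$T(C,x)=\liminf K(C,u)=\liminf WK(C,u)=\liminf \operatorname{clco}K(C,u)=\liminf \operatorname{clco}WK(C,u).$$

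*(c) $x\in\operatorname{int}C$ if and only if $T(C,x)=X$.*

The cone $K^*$ is assumed closed in [11, Theorem 6.2]. We do not need this.

In [11], part (a) is reached through a metric inequality for two sets, uniform over families of sets, then an intermediate cone of bounded limits, and finally a boundedness argument for nets. Part (b) uses (a), Treiman's description of the Clarke cone [18], the calculus of limiting subdifferentials and a result of Borwein and Strojwas [3]. Its two unconvexified limits are obtained by combining [2] with Ioffe's theorem [10] that (LC) characterizes compactly epi-Lipschitzian sets. Part (c) rests on a nonconvex separation theorem, as it still does in the later account [12, Section 3].

We replace these steps by two observations.

1. The functional in the definition of $\partial_A$ can be kept fixed (Lemma 2.1). So there is no net of normals to bound, and no intermediate cone.
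2. Ekeland's principle, applied on $C$ to the distance from a finite dimensional affine subspace, shows that (LC) forces the behaviour of Example 2 (Proposition 3.1).

Parts (a) and (c), and one inclusion of (b), then take a few lines each and use only Ekeland's principle and elementary functional analysis. The other inclusion of (b) comes from minimizing one explicit convex function. There, and only there, the proof of Theorem 1.1 uses Fabian's fuzzy sum rule, which is also a basic tool of [11].

Theorem 1.1 is not new, and several ingredients have close ancestors. Proposition 3.1 is a form of [11, Corollary 5.4] and of one implication of Ioffe's theorem [10]. Deriving metric estimates from Ekeland's principle is a standard method, also used in [11]. A different approach to compactly epi-Lipschitzian sets, without variational principles, is in [1]. Other debts are indicated where they occur. We do not treat the sum rules of [11, Section 3] or the general two-set inequalities of [11, Section 5].

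We write $B(x,r)$ for a closed ball and $\mathcal F(X)$ for the family of finite dimensional subspaces of $X$. The norm of the restriction of $x^*$ to a subspace $L$ is $\|x^*\|_L$. The indicator function of $C$ is $\Psi_C$, and $\partial g$ is the subdifferential of a convex function $g$. The symbols $\operatorname{clco}$ and $\operatorname{cl}^*$ denote closed convex hull and weak-star closure. We use Ekeland's principle [5] in this form: *if $\varphi$ is continuous and bounded below on $C$, $c_0\in C$ and $\varepsilon>0$, then some $c\in C$ satisfies $\varphi(c)+\varepsilon\|c-c_0\|\le\varphi(c_0)$ and minimizes $\varphi+\varepsilon\|\cdot-c\|$ over $C$.*

## 2. Some properties of approximate subdifferentials

For $f$ finite at $u$ and $\delta\ge0$, the Dini $\delta$-subdifferential is
$$\partial^-_\delta f(u)=\Big\{u^*:\ \langle u^*,h\rangle\le\liminf_{t\to0^+,\,h'\to h}\frac{f(u+th')-f(u)}{t}+\delta\|h\|\quad\forall h\in X\Big\}.$$
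Ioffe's approximate subdifferential [8, 9] is
$$\partial_Af(x)=\bigcap_{L\in\mathcal F(X)}\ \limsup_{u\to x,\ f(u)\to f(x),\ \delta\to0^+}\partial^-_\delta (f+\Psi_{u+L})(u).$$
The upper limit is taken in the weak-star topology, so $\partial_Af(x)$ is weak-star closed.

The first lemma builds on Ioffe's reading of Dini subgradients as local minima [7, Lemma 1].

**Lemma 2.1.** *Let $f$ be finite at $x$. Then $x^*\in\partial_Af(x)$ if and only if, for all $L\in\mathcal F(X)$ and $\varepsilon>0$, there is $u\in B(x,\varepsilon)$ with $|f(u)-f(x)|\le\varepsilon$ and*
$$f(u+l)\ge f(u)+\langle x^*,l\rangle-\varepsilon\|l\|\quad\text{for all small } l\in L. \tag{2.1}$$

**Proof.** The unit sphere of $L$ is compact. Hence $u^*\in\partial^-_\delta(f+\Psi_{u+L})(u)$ means that
$$f(u+l)\ge f(u)+\langle u^*,l\rangle-\delta\|l\|-o(\|l\|),\qquad l\in L.$$
So the condition is sufficient, with $u^*=x^*$. Conversely, let $x^*\in\partial_Af(x)$. The set $\{u^*:\|u^*-x^*\|_L<\varepsilon/3\}$ is a weak-star neighbourhood of $x^*$. It therefore contains such a $u^*$, for some $\delta\le\varepsilon/3$ and some $u\in B(x,\varepsilon)$ with $|f(u)-f(x)|\le\varepsilon$. This gives (2.1). ∎

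In particular $0\in\partial_Ad(x)$, by taking $u=x$.

The next lemma combines Clarke's exact penalization [4, Proposition 2.4.3] with a special case of Ioffe's sum rule [8]. We include a proof.

**Lemma 2.2.** *Let $g$ be convex and $k$-Lipschitz on $X$, with $k>0$, and let $c$ minimize $g$ over $C$. Then some $q\in\partial g(c)$ satisfies $-q\in k\,\partial_Ad(c)$.*

**Proof.** We may take $k=1$, $c=0$ and $g(0)=0$. For $z\in X$ and $c'\in C$ we have $g(z)+\|z-c'\|\ge g(c')\ge0$. Hence $g+d\ge0$ on $X$.

Fix $L\in\mathcal F(X)$ and a Euclidean norm $|\cdot|$ on $L$. Mollification gives smooth convex $1$-Lipschitz functions $g_n$ on $L$ with $|g_n-g|\le1/n$. The function $d+g_n+|\cdot|^2$ attains its minimum on $L$ at some $z_n$, and comparison with $0$ gives $|z_n|^2\le2/n$. Along a subsequence, $g_n'(z_n)$ converges to a linear form on $L$, which by convexity is dominated by $g$. By Hahn–Banach it extends to some $q_L\in\partial g(0)$. The minimality of $z_n$ shows that $-q_L$ satisfies (2.1) for $f=d$, this $L$ and any given $\varepsilon$, with $u=z_n$ and $n$ large in the subsequence.

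Let $q$ be a cluster point of the net $(q_L)$ in the weak-star compact set $\partial g(0)$. Given $L$ and $\varepsilon$, some $L'\supset L$ has $\|q-q_{L'}\|_L\le\varepsilon/2$. Applying the previous paragraph to $L'$ and $\varepsilon/2$, we see that $-q$ satisfies the condition of Lemma 2.1. ∎

## 3. Metric inequality

This is the only place where (LC) enters the proof of Theorem 1.1.

**Proposition 3.1.** *Assume (LC). There are $E\in\mathcal F(X)$ and $a,r>0$ such that*
$$\forall y\in B(x,r)\quad\exists e\in E:\qquad y+e\in C\quad\text{and}\quad\|e\|\le a\,d(y). \tag{3.1}$$

**Proof.** Since $0\in\partial_Ad(x)\subset K^*$, some weak-star neighbourhood of $0$ meets $K^*$ in a weak-star relatively compact, hence bounded, set. This neighbourhood contains a set $\{x^*:\|x^*\|_E\le\delta\}$ with $E\in\mathcal F(X)$ and $\delta>0$. By homogeneity there is $m>0$ with
$$\|x^*\|\le m\|x^*\|_E\qquad\text{for all }x^*\in K^*. \tag{3.2}$$
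Put $\varepsilon=1/(m+2)$ and $a=2+2/\varepsilon$, and choose $r>0$ with $B(x,(1+a)r)\subset V$.

Let $y\in B(x,r)$. We may assume $y\notin C$. Pick $c_0\in C$ with $\|c_0-y\|\le2d(y)$, and let $p=d(\cdot,y+E)$. Ekeland's principle gives $c\in C$ which minimizes $g=p+\varepsilon\|\cdot-c\|$ over $C$ and satisfies $\varepsilon\|c-c_0\|\le p(c_0)\le2d(y)$. Thus $\|c-y\|\le a\,d(y)\le ar$, so $c\in V$. It remains to prove that $p(c)=0$, for then $e=c-y$ works.

By Lemma 2.2 and (LC), some $q\in\partial g(c)$ has $-q\in K^*$. For $e\in E$,
$$\langle q,e\rangle\le g(c+e)-g(c)=\varepsilon\|e\|,$$
so $\|q\|\le m\varepsilon$ by (3.2). For $z\in y+E$,
$$-m\varepsilon\|z-c\|\le\langle q,z-c\rangle\le g(z)-g(c)=\varepsilon\|z-c\|-p(c).$$
Taking the infimum of $\|z-c\|$ over $z\in y+E$ gives $p(c)\le(m+1)\varepsilon\,p(c)$. Since $(m+1)\varepsilon<1$, we get $p(c)=0$. ∎

**Remark.** Estimate (3.2) is in substance that of [11, Theorem 2.8]; see also Loewen [14]. Property (3.1) shows at once that $C$ is compactly epi-Lipschitzian at $x$: for $0<t\le r/2$,
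$$\big(C\cap B(x,r/2)\big)+B(0,t)\subset C+t\big(E\cap B(0,a)\big).$$

From now on, whenever (LC) is assumed, $E$, $a$ and $r$ are as in (3.1).

## 4. Normal cones

The approximate normal cone is $N_A(C,x)=\partial_A\Psi_C(x)$. By Lemma 2.1, $x^*\in N_A(C,x)$ if and only if, for all $L\in\mathcal F(X)$ and $\varepsilon>0$, there is $u\in C\cap B(x,\varepsilon)$ with
$$\langle x^*,l\rangle\le\varepsilon\|l\|\quad\text{for all small }l\in L\text{ with }u+l\in C. \tag{4.1}$$
In particular $N_A(C,x)$ is a cone.

**Proposition 4.1.** *Assume (LC). If $x^*\in N_A(C,x)$ and $\lambda>a\|x^*\|_E$, then $x^*\in\lambda\,\partial_Ad(x)$.*

**Proof.** Let $L\in\mathcal F(X)$ contain $E$, let $0<\varepsilon<r$, and take $u$ as in (4.1). For small $l\in L$, (3.1) gives $e\in E$ with $u+l+e\in C$ and $\|e\|\le a\,d(u+l)\le a\|l\|$. Then (4.1) applies to $l+e\in L$, and
$$\langle x^*,l\rangle=\langle x^*,l+e\rangle-\langle x^*,e\rangle\le(1+a)\varepsilon\|l\|+\lambda\,d(u+l).$$
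Since $d(u)=d(x)=0$, and $\varepsilon$ and $L\supset E$ are arbitrary, Lemma 2.1 gives $x^*/\lambda\in\partial_Ad(x)$. ∎

The opposite inclusion is a general fact due to Ioffe [9]. We prove it for completeness.

**Proposition 4.2.** *For every closed set $C$ and $x\in C$, we have $\partial_Ad(x)\subset N_A(C,x)$.*

**Proof.** Let $x^*\in\partial_Ad(x)$, $L\in\mathcal F(X)$ and $0<\varepsilon\le1$. Take $u\in B(x,\varepsilon)$ and $0<\rho\le\varepsilon$ such that (2.1) holds for $f=d$ whenever $l\in L$ and $\|l\|\le\rho$. Choose $c\in C$ with $\|u-c\|<d(u)+\varepsilon\rho$. The set
$$S=\{l\in L:\|l\|\le\rho,\ c+l\in C\}$$
is compact and contains $0$. For $l\in S$ we have $d(u+l)\le\|u-c\|$, so (2.1) gives $\varepsilon\|l\|-\langle x^*,l\rangle>-\varepsilon\rho$.

Let $l_0$ minimize $2\varepsilon\|l\|-\langle x^*,l\rangle$ over $S$. The minimum is at most $0$, so the previous inequality forces $\|l_0\|<\rho$. By minimality, (4.1) holds at the point $c+l_0\in C\cap B(x,4\varepsilon)$, with $2\varepsilon$ in place of $\varepsilon$. ∎

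Propositions 4.1 and 4.2 prove Theorem 1.1(a).

**Remark.** The cone $N_A^b(C,x)$ of [11] is defined like $N_A(C,x)$, but with bounded nets of functionals. Lemma 2.1 provides constant nets, so $N_A^b=N_A$ for every closed set. Thus (a) also contains [11, Theorem 6.1]. Since $N_A(C,x)$ is weak-star closed, (a) further shows that under (LC) it equals the G-normal cone $\operatorname{cl}^*(\mathbb R_+\partial_Ad(x))$.

## 5. Tangent cones

A vector $v$ belongs to the Clarke tangent cone $T(C,x)$ if $d(u+tv)/t\to0$ as $u\to x$ in $C$ and $t\to0^+$. It belongs to the contingent cone $K(C,u)$ if $u+t_nv_n\in C$ for some $t_n\to0^+$ and $v_n\to v$. Asking only for weak convergence of $(v_n)$ defines the weak contingent cone $WK(C,u)$. For a multivalued mapping $F$ on $C$, $v\in\liminf F(u)$ means that $d(v,F(u))\to0$ as $u\to x$ in $C$.

The first inclusion follows the compactness argument of Borwein and Strojwas [2].

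**Proposition 5.1.** *Assume (LC). Then $T(C,x)\subset\liminf K(C,u)$.*

**Proof.** Let $v\in T(C,x)$ and $\varepsilon>0$. For $u\in C$ near $x$ and small $t>0$ we have $d(u+tv)\le\varepsilon t$. By (3.1) there is $e_t\in E$ with $u+t(v+e_t)\in C$ and $\|e_t\|\le a\varepsilon$. For fixed $u$, let $e$ be a cluster point of $e_t$ as $t\to0^+$. Then $v+e\in K(C,u)$, so $d(v,K(C,u))\le a\varepsilon$. ∎

For the converse, recall that $x^*$ is a *Fréchet normal* to $C$ at $c$ if $\langle x^*,c'-c\rangle\le o(\|c'-c\|)$ for $c'\in C$. Such an $x^*$ is nonpositive on $WK(C,c)$, because weakly convergent sequences are bounded. It is therefore nonpositive on $\operatorname{clco}WK(C,c)$.

We need the following case of Fabian's fuzzy sum rule [6] (see also [15]).

> **(F)** Let $X$ be Asplund, let $G$ be convex and Lipschitz, and let $c_0$ minimize $G$ over the closed set $C$. For every $\gamma>0$ there are $c\in C\cap B(c_0,\gamma)$, $z\in B(c_0,\gamma)$, a Fréchet normal $x^*$ to $C$ at $c$, and $q\in\partial G(z)$ such that $\|x^*+q\|\le\gamma$.

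The next statement is [11, Proposition 7.1]; see [3] for reflexive spaces and [13] for extensions. The function $g$ in our proof plays the part of the truncated cone in Treiman's argument [18].

**Proposition 5.2.** *If $X$ is Asplund, then $\liminf\operatorname{clco}WK(C,u)\subset T(C,x)$ for every closed set $C$ and $x\in C$.*

**Proof.** Both sides are cones containing $0$, so let $v$ be a unit vector in the left side. Fix $0<\lambda\le1$ and put $\eta=\lambda/4$. By the remark on Fréchet normals above, there is $\delta>0$ such that
$$\langle x^*,v\rangle\le\eta\|x^*\|\quad\text{for all Fréchet normals $x^*$ at points of }C\cap B(x,\delta). \tag{5.1}$$
It suffices to show that $d(u+tv)\le\lambda t$ whenever $u\in C$, $t>0$ and $\|u-x\|+2t<\delta$.

Suppose instead that $y=u+tv$ has $d(y)>\lambda t$. Define
$$g(z)=\min_{s\ge0}\big(\|y-z-sv\|+\lambda s\big).$$
This function is convex and $1$-Lipschitz, with $g(z)\ge\lambda\|y-z\|$ and $g(u)\le\lambda t$. Ekeland's principle gives $c_0\in C$ with $g(c_0)\le\lambda t$ which minimizes $G=g+\eta\|\cdot-c_0\|$ over $C$. Then $\|y-c_0\|\le t$, and hence
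$$\|c_0-x\|<\delta,\qquad g(c_0)<d(y)\le\|y-c_0\|.$$
Apply (F) with $\gamma\le\eta$ so small that $\|c-x\|<\delta$ and $g(z)<\|y-z\|$. The minimum defining $g(z)$ is then attained at some $s>0$, and
$$g(z+sv)\le\|y-z-sv\|=g(z)-\lambda s.$$
It follows that $s\langle q,v\rangle\le G(z+sv)-G(z)\le(\eta-\lambda)s$. Also $\|q\|\le1+\eta$. Since $\|x^*+q\|\le\eta$, we obtain
$$\langle x^*,v\rangle\ge\lambda-2\eta=2\eta,\qquad\|x^*\|\le1+2\eta\le3/2.$$
This contradicts (5.1). ∎

The cones $WK(C,u)$ and $\operatorname{clco}K(C,u)$ both lie between $K(C,u)$ and $\operatorname{clco}WK(C,u)$. So Propositions 5.1 and 5.2 prove Theorem 1.1(b).

## 6. Interior points of sets

If $x\in\operatorname{int}C$, then clearly $T(C,x)=X$. The following slightly stronger converse completes the proof of Theorem 1.1. For compactly epi-Lipschitzian sets, the criterion (c) goes back to Borwein and Strojwas [2, 3].

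**Proposition 6.1.** *Assume (LC). If $E\subset T(C,x)$, then $x\in\operatorname{int}C$.*

**Proof.** Suppose that $y_n\to x$ with $y_n\notin C$. By (3.1), for large $n$ we can write $y_n=c_n+t_nh_n$, with $c_n\in C$, $h_n\in E$, $\|h_n\|=1$ and $0<t_n\le a\,d(y_n)$. Then $t_n\to0$ and $c_n\to x$, and along a subsequence $h_n\to h\in E$. But
$$\frac{d(c_n+t_nh)}{t_n}\ge\frac1a-\|h_n-h\|,$$
so $h\notin T(C,x)$, a contradiction. ∎

## 7. Complements

Theorem 1.1(a) also reduces the comparison of subdifferentials in [11, Theorem 4.1] to the known Lipschitz case. Nothing in this section is used above.

Let $\partial_F$ and $N_F$ denote the limiting Fréchet subdifferential and normal cone. We quote three facts, valid in Asplund spaces.

1. If $\varphi$ is Lipschitz, then $\partial_A\varphi=\operatorname{cl}^*\partial_F\varphi$. The closure can be dropped when the space is weakly compactly generated (WCG) [15].
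2. $N_F(C,x)=\mathbb R_+\partial_Fd(x)$ for closed $C$ and $x\in C$ [17].
3. If $f$ is lower semicontinuous and finite at $x$, then $x^*\in\partial_Ff(x)$ if and only if $(x^*,-1)\in N_F(\operatorname{epi}f,(x,f(x)))$ [15].

**Corollary 7.1.** *Let $X$ be Asplund, let $f$ be lower semicontinuous and finite at $x$, and let $K^*\subset X^*$ be a weak-star closed locally compact cone. Suppose that $\partial_Fd(\cdot,\operatorname{epi}f)\subset K^*\times\mathbb R$ at all points of $\operatorname{epi}f$ near $(x,f(x))$. Then $\partial_Af(x)=\operatorname{cl}^*\partial_Ff(x)$. If $X$ is also WCG, then $\partial_Af(x)=\partial_Ff(x)$.*

**Proof.** Put $C=\operatorname{epi}f$ and $w=(x,f(x))$. By fact 1, $C$ satisfies (LC) at $w$ with the cone $K^*\times\mathbb R$.

Let $x^*\in\partial_Af(x)$. Inequality (2.1) gives $\langle x^*,l\rangle-s\le\varepsilon\|l\|$ whenever $l\in L$ is small and $(u+l,f(u)+s)\in C$. Hence $(x^*,-1)\in N_A(C,w)$. By Theorem 1.1(a) and facts 1 and 2, $(x^*,-1)\in\operatorname{cl}^*N_F(C,w)$, with no closure in the WCG case.

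Take a net $(x_i^*,-s_i)$ in $N_F(C,w)$ converging weak-star to $(x^*,-1)$, constant in the WCG case. By fact 3, $x_i^*/s_i\in\partial_Ff(x)$ eventually, and this net converges weak-star to $x^*$.

The reverse inclusion holds because $\partial_Af(x)$ is weak-star closed and contains $\partial_Ff(x)$. ∎

The two sequential subdifferentials of [11, Section 4] lie between $\partial_Ff(x)$ and $\partial_Af(x)$ in Asplund spaces. Under the assumptions of the corollary they therefore have weak-star closure $\partial_Af(x)$, and they equal it in the WCG case.

## References

[1] M. Bivas, M. Krastanov and N. Ribarska, On tangential transversality, arXiv:1810.01809.

[2] J. M. Borwein and H. M. Strojwas, Tangential approximations, Nonlinear Anal. 9 (1985), 1347–1366.

[3] J. M. Borwein and H. M. Strojwas, Proximal analysis and boundaries of closed sets in Banach space, Part I, Can. J. Math. 38 (1986), 431–452; Part II, 39 (1987), 428–472.

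[4] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[5] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

[6] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, Acta Univ. Carolinae 30 (1989), no. 2, 51–56.

[7] A. D. Ioffe, Approximate subdifferentials and applications 1, Trans. Amer. Math. Soc. 281 (1984), 389–416.

[8] A. D. Ioffe, Approximate subdifferentials and applications 2, Mathematika 33 (1986), 111–128.

[9] A. D. Ioffe, Approximate subdifferentials and applications 3, Mathematika 36 (1989), 1–38.

[10] A. D. Ioffe, Codirectional compactness, metric regularity and subdifferential calculus, in Constructive, Experimental, and Nonlinear Analysis, CMS Conf. Proc. 27, Amer. Math. Soc., 2000.

[11] A. Jourani, The role of locally compact cones in nonsmooth analysis, Université de Bourgogne, September 1996.

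[12] A. Jourani and M. Sène, Geometric characterizations of the strict Hadamard differentiability of sets, arXiv:2111.13870.

[13] A. Jourani and T. Zakaryan, The validity of the "liminf" formula and a characterization of Asplund spaces.

[14] P. D. Loewen, Limits of Fréchet normals in nonsmooth analysis, in Optimization and Nonlinear Analysis (A. D. Ioffe, M. Marcus and S. Reich, eds.), Pitman Research Notes in Mathematics, 178–188.

[15] B. S. Mordukhovich and Y. Shao, Nonsmooth sequential analysis in Asplund spaces, Trans. Amer. Math. Soc. 348 (1996), 1235–1280.

[16] R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, Nonlinear Anal. 3 (1979), 145–154.

[17] L. Thibault, On subdifferentials of optimal value functions, SIAM J. Control Optim. 29 (1991), 1019–1036.

[18] J. S. Treiman, Characterization of Clarke's tangent and normal cones in finite and infinite dimensions, Nonlinear Anal. 7 (1983), 771–783.
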